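# Deep State Abstraction Is Complete for Off-policy Evaluation, and No Fixed Depth Suffices

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy evaluation (OPE) in a large state space is usually run on an abstraction of the state. Hao et al. (2024) proposed building the abstraction by alternating two kinds of reduction, and left open how many rounds to use. This paper determines what alternation can achieve when the environment has a graph and abstractions select variables. We prove three results. (i) Alternation is complete. A selection gives consistent OPE in every environment with the given graph if and only if it arises from the history by finitely many $Q^\pi$-irrelevant and $w^\pi$-irrelevant steps. The graph and the selection are arbitrary, and the abstract process need not be Markov. (ii) No fixed depth suffices. For every $k$, there is a three-stage problem in which one abstraction beats all abstractions of depth below $k$, in asymptotic mean squared error, by an arbitrarily large factor. Such gains are never uniform over environments. (iii) Consistency can be decided exactly in polynomial time. The decision problem is P-complete, so unless NL = P it has no criterion of back-door type.

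## 1 Introduction

**Motivation.** OPE estimates the value of a target policy from trajectories logged under a behavior policy. Its standard estimators rely on the Q-function, on the marginalized importance ratio $w^\pi$, or on both. Both are hard to learn when the state has many variables, so one would like to discard most of the variables first.

There are two familiar reasons why this can be harmless. The Q-function may ignore the discarded variables, or the ratio may ignore them. Hao et al. (2024) observed that a reduction of one kind can make room for a reduction of the other kind. They proposed to alternate the two, and called the result a deep state abstraction.

Their proposal raises three questions. Does alternation miss abstractions that would have been correct? Can additional rounds lower the mean squared error (MSE)? How many rounds are needed? We answer all three for variable selection, the setting of the examples with which they illustrate their method.

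**Contributions.**

1. We prove that the two reasons above, applied repeatedly, account for every selection that is consistent throughout a graphical model. This is an exact statement about the given selection. It allows hidden variables, arbitrary memory and non-Markov abstract states, and it extends to stationary discounted problems.
2. We prove a depth hierarchy for the MSE. The depth never needs to exceed the total number of retained variables and actions plus two. This bound is tight up to a constant factor, and stopping earlier can cost an unbounded factor in MSE. On the other hand, only a single $Q^\pi$-irrelevant step can be guaranteed not to increase the MSE.
3. We give a polynomial-time test for consistency, and show that the problem is P-complete at horizon four.

The main difficulty is the necessity part of the first result, since biases created at different stages could conceivably cancel. We rule this out by continuing the limit of the estimator to complex parameter values. If alternation gets stuck, this limit has a pole. The true value is a polynomial and has none.

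**Organization.** Section 2 reviews earlier work, and Section 3 sets up the problem. Section 4 states the results and describes the test. Section 5 gives examples, and Section 6 concludes. All proofs are in the Appendix.

## 2 Related work

**State abstraction.** Li et al. (2006) classify irrelevance conditions for policy learning, and Allen et al. (2021) give conditions under which an abstraction stays Markov. Pavse and Hanna (2023) use abstraction to lower the variance of marginalized importance sampling. Jia et al. (2024) study coverage in the aggregated model that we use below.

Hao et al. (2024) alternate a forward and a backward Markov abstraction. They show that these are $Q^\pi$-irrelevant and $w^\pi$-irrelevant, respectively, and that the result is Fisher consistent. Andersen and Zhao (2025) give graphical conditions under which a set of state variables identifies a policy value. These works provide sufficient conditions for consistency. We provide a necessary and sufficient one.

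**Covariate adjustment.** For a single decision, Shpitser et al. (2010) characterize the valid adjustment sets. Alternately discarding covariates that are irrelevant to the outcome and to the treatment goes back to Robins (1997) and de Luna et al. (2011); see Guo et al. (2022). Rotnitzky and Smucler (2020) show that, for a single decision, the first kind of deletion never raises the asymptotic variance and the second never lowers it.

For several decisions, Pearl and Robins (1995) and Jung et al. (2024) give criteria for adjustment on covariates that accumulate over time. A state abstraction may also forget covariates. Adenyo et al. (2024) allow forgetting, construct valid sets by sufficient rules, and compare variances for an estimator with product importance weights. Freni et al. (2026) pose the general problem of verifying a proposed causal formula. Our test solves it for the formulas produced by state selection.

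**Techniques.** Our blocks are a version of the components of Tian and Pearl (2002), and one of our two sweeps is the liveness analysis used in compilers. Lemma A.1 adapts the independence of connected homomorphism densities (Erdős et al., 1979). Its proof uses the principle that forms with a small singular locus behave like independent variables (see Ananyan and Hochster, 2020).

## 3 Preliminaries

### 3.1 Data generating process, policies and value

**Graph.** Let $G$ be a directed acyclic graph whose vertices are split into consecutive parts
$$S_1,\ \{A_1\},\ S_2,\ \dots,\ S_T,\ \{A_T\},\ S_{T+1}.$$
No edge leads to an earlier part. The $A_t$ are actions, and $Y\in S_{T+1}$ is the outcome. We write $\mathrm{pa}(v)$ for the parents of $v$ and put $\mathrm{fa}(v)=\mathrm{pa}(v)\cup\{v\}$. The set $\mathrm{An}(U)$ consists of $U$ and its ancestors.

The history $H_t$ consists of all parts before $A_t$. It is always a Markov state, and we take $H=(H_t)_t$ as the ground state. Factored Markov decision processes (MDPs) are a special case. Some vertices may be unobserved, which only restricts the abstractions available in practice.

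**Instances.** Along with $G$, fix sets $I_t\subseteq\mathrm{pa}(A_t)$ that the target policy may read. An *instance* consists of:

- a finite alphabet for each vertex;
- strictly positive kernels $p_v(v\mid\mathrm{pa}(v))$, of which the $p_{A_t}$ form the behavior policy;
- target kernels $\pi_t(A_t\mid I_t)$ and a reward function $r$.

The logged trajectories have law $\mathbb P=\prod_vp_v$. Replacing each $p_{A_t}$ by $\pi_t$ gives $\mathbb P^\pi$, and the estimand is $J=\mathbb E^\pi[r(Y)]$. A cumulative reward is handled one term at a time.

### 3.2 OPE on an abstract state space

A *selection* is a sequence $X=(X_t)_{t\le T}$ with $I_t\subseteq X_t\subseteq H_t$. Put $Z_t=X_t\cup\{A_t\}$. The abstract MDP has initial law $\mathbb P(X_1)$, transitions $\mathbb P(X_{t+1}\mid Z_t)$ and outcome law $\mathbb P(Y\mid Z_T)$. Starting from $V_{T+1}=r(Y)$ and $w_0=1$, its value functions and ratios are
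$$Q_t=\mathbb E[V_{t+1}\mid Z_t],\qquad V_t=\sum_a\pi_t(a\mid I_t)\,Q_t(X_t,a),\qquad w_t=\mathbb E[w_{t-1}\mid X_t]\,\frac{\pi_t(A_t\mid I_t)}{\mathbb P(A_t\mid X_t)}.$$
For every function $f$,
$$\mathbb E[w_tf(Z_t)]=\mathbb E\Big[w_{t-1}\sum_a\pi_t(a\mid I_t)f(X_t,a)\Big].\tag{1}$$
Thus $w_t\mathbb P$ is the law of $Z_t$ when $\pi$ is run in the abstract MDP, and the abstract value is
$$\Psi(X)=\mathbb E[V_1]=\mathbb E[w_T\,r(Y)].\tag{2}$$
In particular, $\Psi(H)=J$.

Now replace $\mathbb P$ by the empirical law of $n$ independent trajectories. This gives the tabular versions of fitted Q-evaluation (Le et al., 2019), marginalized importance sampling (Xie et al., 2019) and double reinforcement learning (Kallus and Uehara, 2020). By (1), the three coincide once every cell has been observed. Their limit is $\Psi(X)$, and their asymptotic variance is $\sigma^2(X)/n$, where
$$\sigma^2(X)=\mathbb E[\varphi^2],\qquad \varphi=V_1-\Psi(X)+\sum_{t=1}^Tw_t\,(V_{t+1}-Q_t).\tag{3}$$

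**Definition 1 (Validity).** A selection $X$ is *valid* if $\Psi(X)=J$ in every instance.

For a valid selection, $\sigma^2(X)/n$ is the asymptotic MSE.

## 4 Deep abstractions for policy evaluation

### 4.1 Completeness

Throughout, a prime marks the quantities that belong to a selection $X'$.

**Definition 2 (Steps).** Let $X_t\subseteq X'_t$ for all $t$. The passage from $X'$ to $X$ is a *$Q$-step* if, in every instance, each $Q'_t$ is a function of $Z_t$. It is a *$w$-step* if, in every instance, each $w'_t$ is a function of $Z_t$.

**Definition 3 (Depth).** A selection is *deep* if it can be reached from $H$ by finitely many steps. Its *depth* is the least number of steps needed.

These are the $Q^\pi$- and $w^\pi$-irrelevance conditions of Hao et al. (2024), imposed on the current abstract MDP. The steps are not required to preserve the Markov property.

**Lemma 1.** A $Q$-step leaves every $Q_t$ unchanged, and a $w$-step leaves every $w_t$ unchanged. Both preserve $\Psi$.

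Consecutive steps of the same kind can therefore be merged, so a shortest chain alternates.

**Theorem 1 (Completeness).** For every graph $G$ and selection $X$, the following are equivalent:

- (a) $X$ is valid.
- (b) $X$ is deep.
- (c) $X$ is accepted by the test in Section 4.3.

If these hold, the depth of $X$ is at most $2+\sum_t|Z_t|$.

If they fail, then for every sufficiently large common alphabet, almost every choice of kernels has $\Psi(X)\ne J$ for an indicator reward. Moreover, the supremum of $|\Psi(X)-J|$ over instances with rewards in $[0,1]$ equals one.

The theorem has three implications.

1. There is no third structural reason for a selection to be correct. Every cancellation that holds throughout the model is explained by the two kinds of step.
2. Over large alphabets, a selection that is not deep can be correct for all rewards only on a null set of parameters.
3. The worst-case bias of a selection is either zero or the whole range of the reward.

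Time-homogeneity and stationarity create no further valid selections. To state this, consider a shift-invariant graph on the times $t\in\mathbb Z$. The parents of $S_{t+1}$ lie in $S_t\cup\{A_t\}\cup S_{t+1}$, and those of $A_t$ lie in $S_t$. A childless reward vertex $Y_t$ has parents in $S_t\cup\{A_t\}$.

The kernels and the selection $X_t\subseteq S_t$ are time-invariant. The data are stationary, and the target policy takes over at time 1. Let $G_{j,T}$ be the graph on the times $1-j,\dots,T$ with outcome $Y_T$, where everything before $A_1$ is placed in the first part.

**Corollary 1 (Stationary MDPs).** The abstract MDP gives the correct discounted value, for all time-invariant instances and all discount factors, if and only if $X$ is deep in every $G_{j,T}$.

### 4.2 The role of depth in the MSE

**Theorem 2 (Depth and MSE).**

- (i) For every $k\ge1$, there are a graph with $T=3$ and $4k+9$ vertices and a valid selection $X$ with the following property. For every $M>0$, there is an instance in which
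$$\sigma^2(X')>M\,\sigma^2(X)\quad\text{for all selections }X'\text{ of depth less than }k.$$
In particular, $X$ has depth at least $k$.
- (ii) In any graph, let $X$ be a valid selection that is not obtained from $H$ by a single $Q$-step. For every $M>0$, there is an instance with $\sigma^2(X)>M\sigma^2(H)$.

We read the theorem as follows.

1. By (i), no fixed number of rounds comes within any constant factor of the best selection. The depth bound in Theorem 1 has the right order.
2. The gain is specific to sequential problems. For $T=1$, a $w$-step never lowers the variance (Rotnitzky and Smucler, 2020).
3. By (ii), the MSE need not decrease along a chain of abstractions. This is compatible with the monotonicity theorem of Hao et al. (2024). That theorem lets the trajectory length tend to infinity, which removes the temporal-difference part of the variance.

### 4.3 An iterative test

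**Summary of the approach.** We rewrite the abstract MDP as a program that repeatedly resamples the variables it has forgotten. Two sweeps delete the resampling operations that have no effect. Each sweep undoes one step.

**Blocks.** Put $\bar Z_t=\mathrm{An}(Z_t)$, with $\bar Z_0=\emptyset$ and $\bar Z_{T+1}=\mathrm{An}(Y)$. For $1\le t\le T$, join two vertices of $\bar Z_t\setminus Z_t$ if both belong to $\mathrm{fa}(v)$ for some $v\in\bar Z_t$. The connected components are the *blocks of stage $t$*. Blocks of different stages count as different blocks. For a block $B$ of stage $t$, define
$$F(B)=\{v\in\bar Z_t:\mathrm{fa}(v)\cap B\neq\emptyset\},\qquad \partial B=\bigcup_{v\in F(B)}\mathrm{fa}(v)\setminus B,\qquad q_B=\sum_{\text{values of }B}\ \prod_{v\in F(B)}p_v .$$
Then $\partial B\subseteq Z_t$. Given $Z_t$, the blocks of stage $t$ are independent under $\mathbb P$, with laws
$$\mathbb P(B\mid Z_t)=\frac{1}{q_B}\prod_{v\in F(B)}p_v.\tag{4}$$

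**The program.** Let $\mathcal K$ be a set of blocks. Its program starts with an empty memory. At each stage $t=1,\dots,T+1$, it performs the following operations.

1. *Discard* the vertices of $\bar Z_{t-1}\setminus\bar Z_t$ one at a time, children first.
2. *Draw* the vertices of $\bar Z_t\setminus\bar Z_{t-1}$ one at a time, parents first. The action $A_t$ is drawn from $\pi_t$. Every other vertex $v$, including any earlier action, is drawn from $p_v$.
3. *Refresh* each stage-$t$ block $B\in\mathcal K$ by resampling it from (4).

The inputs of a draw are the conditioning variables of its kernel. The inputs of a refresh are $\partial B$.

Let $X^{\mathcal K}_t$ be $\bar Z_t$ with $A_t$ and the stage-$t$ blocks of $\mathcal K$ removed. When $\mathcal K$ contains all blocks, $X^{\mathcal K}=X$.

**The $Q$-sweep.** Start with $L=\{Y\}$ and visit the draws and refreshes in reverse order. An operation is *live* if one of its outputs is in $L$, and *dead* otherwise. At a live operation, remove its outputs from $L$ and add its inputs. At the end, delete from $\mathcal K$ all blocks whose refresh is dead.

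**The $w$-sweep.** Start with $C=D=\emptyset$ and visit the operations in order.

- When $A_t$ is drawn from $\pi_t$, add it to $C$.
- When a vertex $v\in D$ is discarded, add to $D$ the set $I_s$ if $v=A_s\in C$, and the set $\mathrm{pa}(v)$ otherwise. Every discarded vertex is then removed from $C$ and $D$.
- The refresh of $B$ is *idle* if $B\cap D=\emptyset$ and $F(B)\cap C=\emptyset$. In that case, delete $B$ from $\mathcal K$. Otherwise, replace $D$ by $(D\setminus B)\cup\partial B$ and $C$ by $C\setminus F(B)$.

**Lemma 2 (Sweeps undo steps).** If a $Q$-sweep turns $\mathcal K$ into $\mathcal K'$, then the passage from $X^{\mathcal K'}$ to $X^{\mathcal K}$ is a $Q$-step. The same holds for $w$-sweeps and $w$-steps.

**Lemma 3 (Surviving blocks create bias).** If $\mathcal K$ is nonempty and neither sweep deletes a block, then $X^{\mathcal K}$ is not valid.

**The test.** Let $G^\pi$ be $G$ with the parents of each $A_t$ reduced to $I_t$. Let $\mathcal R$ be the set of ancestors of $Y$ in $G^\pi$. Start with all blocks, and alternate the sweeps until neither deletes anything. Accept $X$ if no block remains and
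$$A_s\in\bar Z_t\quad\text{whenever }A_s\in\mathcal R\text{ and }s\le t\le T.\tag{5}$$

**Theorem 3 (Complexity).** Validity is decidable in polynomial time. It is P-complete under logarithmic-space reductions, already for $T=4$.

Deciding d-separation is in NL. Hence, unless NL = P, validity is not equivalent to any list of d-separation statements that can be generated in logarithmic space. The classical adjustment criteria, by contrast, reduce to reachability.

## 5 Examples

**Example I (The Markov property is neither sufficient nor necessary).** Take $A_1\leftarrow U\to Y$ with $T=1$ and $X_1=\emptyset$. The abstract process is trivially Markov. The block $\{U\}$ is neither dead nor idle, so $X$ is invalid.

Now add a second action, with $A_2\to Y$ as its only edge, and let $X_2=\emptyset$. The abstract process is no longer Markov, since $Y$ depends on $A_1$ given $A_2$. However, the block is now dead, and $X$ is valid. Thus Theorem 1 would be false if steps had to preserve the Markov property.

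**Example II (A zigzag).** Let $S_1$ consist of parentless vertices $u_0,e_1,u_1,\dots,e_k,u_k$. The $e_i$ are the parents of $A_1$. The $u_i$ and $A_3$ are the parents of $Y$. For $1\le i\le k$, a vertex $c_i\in S_2$ has parents $e_i,u_i$. For $0\le i\le k$, a vertex $d_i\in S_3$ has parents $u_i,e_{i+1}$, with $e_{k+1}$ omitted. Take $I_t=\emptyset$ and select
$$X_1=\{u_i\}_i,\qquad X_2=\{u_i,c_i\}_i,\qquad X_3=\{e_i,d_i\}_i .$$

At first, only the block $\{u_0\}$ is idle. Deleting it makes the stage-2 block $\{e_1\}$ dead. This makes $\{u_1\}$ idle, and so on along the path. The test accepts after about $2k$ sweeps. Adding the single edge $e_1\to d_k$ closes a cycle and makes the selection invalid. This example underlies Theorem 2(i).

## 6 Conclusion

For variable selection, alternating $Q^\pi$-irrelevant and $w^\pi$-irrelevant reductions produces exactly the abstractions that are valid for OPE. The number of rounds is at most linear in the size of the final abstraction. Linearly many rounds can be necessary, both to reach an abstraction and to attain its MSE.

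The results have several limitations. They do not cover arbitrary encoders or sequential importance sampling. They treat the graph as given, and the variance comparisons are asymptotic. The genericity statement in Theorem 1 requires large alphabets. Finally, Corollary 1 involves infinitely many finite graphs, and we have not reduced it to a single finite test.

## Appendix A: Technical proofs

Sections A.1–A.5 prove Theorem 1 and Corollary 1. Section A.6 proves Theorem 3, and Section A.7 proves Theorem 2.

**Conventions.** In the instances constructed below, a variable that is not mentioned has a one-letter alphabet, and $r$ is the identity. A deterministic kernel stands for the limit of its mixtures with the uniform kernel. In Section A.7, the ratios $w_t$ stay bounded along these limits. Hence $Q_t$ and $w_t$ converge on configurations of positive probability, and $\sigma^2$ converges.

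### A.1 Proofs of (3) and Lemma 1

Perturb the law of a trajectory with score $s$, and denote derivatives by dots. Then
$$\dot Q_t=\mathbb E[\dot V_{t+1}+(V_{t+1}-Q_t)s\mid Z_t].$$
By (1),
$$\mathbb E[w_{t-1}\dot V_t]=\mathbb E[w_t\dot V_{t+1}]+\mathbb E[w_t(V_{t+1}-Q_t)s].$$
Summing over $t$ gives $\dot\Psi=\mathbb E[\varphi s]$, and (3) follows from the delta method.

For a $Q$-step, suppose that $V_{t+1}=V'_{t+1}$. Then $Q_t=\mathbb E[Q'_t\mid Z_t]=Q'_t$, and backward induction applies.

For a $w$-step, suppose that $w_{t-1}=w'_{t-1}$. Then (1) gives $\mathbb E[w_tf(Z_t)]=\mathbb E[w'_tf(Z_t)]$ for every $f$. Both ratios are functions of $Z_t$, so they are equal, and forward induction applies.

In both cases $\Psi$ is preserved, by (2). ∎

### A.2 Proof of Lemma 2

Write $Z^{\mathcal K}_t=X^{\mathcal K}_t\cup\{A_t\}$. By (4), the refreshes of stage $t$ draw the rest of $\bar Z_t$ from $\mathbb P(\cdot\mid Z_t^{\mathcal K})$. The sets $\bar Z_t$ are closed under taking parents. Hence the next stage produces $\bar Z_{t+1}\setminus\{A_{t+1}\}$ according to $\mathbb P(\cdot\mid\bar Z_t)$.

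The program therefore runs $\pi$ in the abstract MDP of $X^{\mathcal K}$. For this selection:

- $Q_t$ is the expected final reward when the program is started just before the refreshes of stage $t$;
- the memory after stage $t$ has law $w_t\mathbb P$.

**$Q$-sweep.** By backward induction over the operations, the expected final reward from any point depends on the memory only through $L$. It is also unchanged when the dead refreshes are deleted. So $X^{\mathcal K'}$ and $X^{\mathcal K}$ have the same $Q_t$, which is a function of $Z^{\mathcal K}_t$.

**$w$-sweep.** We claim that the law of the memory always has the form
$$g(D)\prod_{v\text{ in memory}}k_v,\qquad k_v=\begin{cases}\pi_s&\text{if }v=A_s\in C,\\ p_v&\text{otherwise,}\end{cases}\tag{6}$$
where $g$ depends only on the values of the vertices in $D$.

A draw appends a factor $k_v$. A discarded vertex $v$ has no child in memory. If $v\notin D$, its factor sums to one. If $v\in D$, then $g$ is replaced by the sum of $gk_v$ over the values of $v$. These changes agree with the updates of the sweep.

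At the refresh of $B$, only $g$ and the factors $k_v$ with $v\in F(B)$ involve $B$. Their product is replaced by
$$\Big(\frac1{q_B}\sum_{\text{values of }B}g\prod_{v\in F(B)}k_v\Big)\prod_{v\in F(B)}p_v .$$
The bracket is a function of $(D\setminus B)\cup\partial B$, and it equals $g$ if the refresh is idle. This proves (6), and shows that an idle refresh does not change the law. So $X^{\mathcal K'}$ and $X^{\mathcal K}$ have the same $w_t$. ∎

### A.3 An auxiliary lemma

Give every vertex the alphabet $\Omega=\{1,\dots,m\}$, and let $\kappa$ range over the symbols $p_v$ and $\pi_t$. Let $\Theta$ be the complex vector space of arrays $\theta_\kappa(x\mid u)$ for which
$$\Sigma_\kappa=\sum_x\theta_\kappa(x\mid u)$$
does not depend on $u$.

A *factor* is a symbol $\kappa$ whose head slot and input slots are filled with constants from $\Omega$ or with summation variables, called *free nodes*. A *diagram* is a nonempty product of factors such that:

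- the factors are connected through shared free nodes;
- every free node fills at least one input slot.

Diagrams that differ by a renaming of free nodes are identified. Summing over the free nodes turns a diagram into a homogeneous polynomial on $\Theta$.

**Lemma A.1.** For every $s$, the following holds for all sufficiently large $m$. Let $\Delta_1,\dots,\Delta_k$ be distinct diagrams with at most $s$ factors each, where $k\le s$. Then the map
$$\theta\mapsto\big((\Sigma_\kappa)_\kappa,\Delta_1,\dots,\Delta_k\big)$$
is surjective and open in the Euclidean topology.

We use two standard facts (Łojasiewicz, 1991).

- **(F1)** Intersecting a complex algebraic cone with the zero set of a homogeneous polynomial of positive degree lowers its dimension by at most one.
- **(F2)** For a polynomial map $\mathbb C^d\to\mathbb C^e$, the local dimension of the fibers is upper semicontinuous and at least $d-e$. If it equals $d-e$ everywhere, the map is open (Remmert's theorem).

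**Proof.** Let $\Theta_0$ be the subspace on which all $\Sigma_\kappa$ vanish. These linear forms are independent. It suffices to show that the common zero set of $\Delta_1,\dots,\Delta_k$ has codimension at least $k$ in $\Theta_0$.

Indeed, the fibers then have the least possible dimension near the origin by (F2), and everywhere by homogeneity. So the map is open. Its image contains a neighborhood of zero, and is therefore everything by homogeneity.

*Step 1: a subspace.* Let $\Lambda$ be the set of constants in the given diagrams. Form a family $\mathcal D$ by replacing any subset of their free nodes with constants from $\Lambda$ and taking connected components. It contains the $\Delta_i$, it is closed under this operation, and its size is bounded independently of $m$.

Put $J_0=2|\mathcal D|$. Choose disjoint sets $\Omega_1,\dots,\Omega_{J_0}\subseteq\Omega\setminus\Lambda$ of a common size, at least the number of free nodes of any $\Delta_i$. Choose one further symbol $\bot$. Define a subspace $\Theta_1\subseteq\Theta_0$ as follows:

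- an entry is unrestricted if all its arguments lie in $\Lambda\cup\Omega_j$ for some $j$;
- $\theta_\kappa(\bot\mid u)=-\sum_{x\ne\bot}\theta_\kappa(x\mid u)$;
- all other entries are zero.

Every free node fills an input slot. So on $\Theta_1$, only assignments with values in $\Lambda\cup\bigcup_j\Omega_j$ contribute to a diagram.

Let $\Delta^\circ$ be the part of the sum in which all free nodes avoid $\Lambda$. For $\Delta\in\mathcal D$, the difference $\Delta-\Delta^\circ$ is a sum of nonempty products of terms $E^\circ$, where $E\in\mathcal D$ has fewer free nodes than $\Delta$. By induction, all $\Delta^\circ$ vanish wherever all $\Delta\in\mathcal D$ vanish.

*Step 2: codimension in $\Theta_1$.* The diagrams without free nodes are distinct coordinates. These coordinates occur in no other $\Delta^\circ$. Let $k'$ be the number of remaining diagrams. By connectedness, each of them satisfies
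$$\Delta^\circ=\sum_{j=1}^{J_0}f_\Delta(\theta^{(j)}).$$
Here $\theta^{(j)}$ collects the unrestricted entries with an argument in $\Omega_j$, and $f_\Delta(\theta^{(j)})$ is the sum over assignments into $\Omega_j$.

The polynomials $f_\Delta$ are linearly independent. To see this, take a nontrivial combination $f_\lambda=\sum\lambda_\Delta f_\Delta$, and a diagram with the most free nodes among those with $\lambda_\Delta\ne0$. An injective assignment of its free nodes gives a monomial. Any other diagram in the combination could produce this monomial only through an injective assignment, and would then be the same diagram. So $f_\lambda$ is nonzero, and it has no constant term.

The Jacobian of these $k'$ polynomials $\Delta^\circ$ drops rank only if, for some $\lambda\ne0$, we have $\nabla f_\lambda(\theta^{(j)})=0$ for every $j$. For fixed $\lambda$, this condition has codimension at least $J_0$. As $\lambda$ ranges over a projective space of dimension $k'-1$, the rank drops in codimension at least $J_0-k'+1\ge k'$. Elsewhere, the common zero set is smooth of codimension $k'$.

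Hence the zero set of $\mathcal D$ has codimension at least $|\mathcal D|$ in $\Theta_1$.

*Step 3: back to $\Theta_0$.* Apply (F1) to the linear equations defining $\Theta_1$. It shows that the zero set of $\mathcal D$ has codimension at least $|\mathcal D|$ in $\Theta_0$. Applying (F1) to the other $|\mathcal D|-k$ diagrams shows that the zero set of $\Delta_1,\dots,\Delta_k$ has codimension at least $k$. ∎

### A.4 Proof of Lemma 3

Throughout this section, $\mathcal K\neq\emptyset$ and no refresh is dead or idle. Let $r$ be the indicator of a fixed symbol $y$.

**A formula for $\Psi$.** Each draw or refresh creates a new *node* for each of its output vertices. A node is *current* until it is *retired* by a discard or a refresh.

A draw *writes* its kernel as a factor. The refresh of $B$ writes the factors $p_v$, $v\in F(B)$. Factors are written on the nodes that are current just after the operation. Each factor contains an output of the operation that wrote it, and each input of an operation occurs in one of its factors.

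An operation is live exactly when one of its outputs is the final node of $Y$ or an input of a live operation. Call a factor *live* if a live operation wrote it. Every node of a live factor was created by a live operation.

Call a node *pinned* if it is an input of a refresh, and let $P$ be the set of pinned nodes. Fix the final node of $Y$ at $y$. All other nodes of live factors are *free*. Group the live factors into components $N_1,N_2,\dots$, connected through free nodes. Dead operations sum out, so
$$\Psi(X^{\mathcal K})=\sum_{\xi\in\Omega^P}\frac{\prod_iN_i[\xi]}{\prod_{B\in\mathcal K}q_B[\xi]}.\tag{7}$$
Here $[\xi]$ substitutes the values $\xi$ for the pinned nodes, and $q_B$ is evaluated at the input nodes of the refresh of $B$.

Each $N_i[\xi]$ and $q_B[\xi]$ is a diagram. Indeed, every vertex of a block $B$ has a child in $F(B)$, and a free node created by a live draw is an input of a later live draw.

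Some denominators in (7) may cancel. The next lemma controls when this happens.

**Lemma A.2.** Suppose that a component $N$ equals $q_B$ after renaming free nodes. Then some $B'\in\mathcal K$ has $F(B)\subsetneq F(B')$, and every input node of the refresh of $B$ is an input node of the refresh of $B'$.

**Proof.** Let $o$ be the refresh of $B$. The component $N$ has one factor $f_v$ with symbol $p_v$ for each $v\in F(B)$. It has one free node $\tilde u$ for each $u\in B$. Its other nodes are the inputs of $o$.

*Step 1: all factors of $N$ are written before $o$.* Otherwise, let $o^+$ be the last operation that writes a factor of $N$, so that $o^+$ is $o$ or comes later.

That factor contains an output of $o^+$. No output of $o^+$ is an input of $o$, so this output is a free node of $N$. All live factors containing it then belong to $N$. Since blocks are connected, repeating the argument shows that every output of $o^+$ is a free node of $N$.

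As $o^+$ is live, one of its outputs is an input of a later live operation. That operation writes a further factor of $N$, a contradiction.

*Step 2: the block $B'$.* By Step 1, each $\tilde u$ is retired by $o$ at the latest. Let $o'$ be the first operation that retires one of these nodes.

Suppose that $f_v$ contains a node retired by $o'$. Then $f_v$ was written before $o'$, and all its nodes are current just before $o'$. For its free nodes, this follows from the choice of $o'$. Its other nodes are inputs of $o$, so they stay current until $o$.

Apply this to a child $v\in F(B)$ of a vertex $u$ whose node $\tilde u$ is retired by $o'$. The child is still in memory, so $o'$ is not a discard. Hence $o'$ is the refresh of a block $B'$.

If $f_v$ contains a node retired by $o'$, then $v\in F(B')$. Each node of $f_v$ is therefore either retired by $o'$ or an input of $o'$. A free node cannot be an input of $o'$, and an input of $o$ cannot be retired by $o'$.

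Since $N$ is connected, $o'$ retires every $\tilde u$. It follows that $F(B)\subseteq F(B')$ and that every input of $o$ is an input of $o'$.

*Step 3: an invariant.* For a vertex $v$ in memory, call the last factor written with head $v$ its *current factor*. All nodes of this factor are current. Its symbol is a target kernel exactly when $v\in C$. A factor with symbol $p_v$ stops being current only when one of its nodes is retired. We claim:

$(\star)$ If $u\in D$, the current node of $u$ is pinned or lies in a live factor that is no longer current.

A vertex that enters $D$ at a refresh has a pinned node. Suppose instead that $u$ enters $D$ when some $v\in D$ is discarded. By induction, the node of $v$ was created by a live operation. The current factor of $v$ was written by that operation or by a later refresh, so it is live. It contains the current node of $u$, and it stops being current at the discard. Finally, a vertex leaves $D$ whenever its node is retired. This proves $(\star)$.

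*Step 4: the inclusion is strict.* Suppose that $F(B')=F(B)$. By Step 2, $B\subseteq B'$ and $B'\cap\partial B=\emptyset$. Also $B'\subseteq F(B')\subseteq B\cup\partial B$. So $B'$ and $B$ have the same vertices.

Just before $o'$, all nodes of every $f_v$ are current, so every $f_v$ is a current factor. This gives $F(B')\cap C=\emptyset$. The nodes $\tilde u$ are not pinned, and the $f_v$ are the only live factors containing them. By $(\star)$, this gives $B'\cap D=\emptyset$. Thus $o'$ is idle, a contradiction. ∎

**The pole.** In (7), cancel equal pairs $N_i$, $q_B$ until no such pair remains.

For each pinned node, choose a block with the largest $|F(B)|$ among those whose refresh has this node as an input. By Lemma A.2, its denominator was not cancelled. So $k\ge1$ denominators remain, and every pinned node occurs in one of them. From now on we consider only the remaining numerators and denominators.

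Choose $\Lambda\subseteq\Omega$ and a bijection $\xi^*:P\to\Lambda$. Call the diagrams $q_B[\xi^*]$ *special*. Since $\xi^*$ is injective, no $N_i[\xi^*]$ is special. Let $\mathcal E$ be the set of all diagrams $N_i[\xi]$ and $q_B[\xi]$ with $\xi\in\Lambda^P$. Its size is bounded independently of $m$.

Take $m$ large. For $\tau\ge0$, let $\mathcal W_\tau\subseteq\Theta$ be the set on which:

- every $\Sigma_\kappa$ equals 1;
- every special diagram equals $\tau$;
- every other member of $\mathcal E$ equals 1.

By Lemma A.1, $\mathcal W_0$ is nonempty. Let $\Delta$ be a diagram $q_B[\xi]$ outside $\mathcal E$. Openness of the map associated with $\mathcal E\cup\{\Delta\}$ shows that $\{\Delta\ne0\}$ is dense in $\mathcal W_0$. This set is also relatively open, and there are finitely many such $\Delta$. Hence there is a point $\theta^0\in\mathcal W_0$ at which the special diagrams are the only denominators that vanish.

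By openness again, there are points $\theta^\tau\in\mathcal W_\tau$ that converge to $\theta^0$ along a sequence $\tau\downarrow0$. Evaluate the terms of (7) at $\theta^\tau$.

- The term $\xi=\xi^*$ equals $\tau^{-k}$.
- Every other term with $\xi\in\Lambda^P$ is an integer power of $\tau$, and so is positive.
- If $\xi\notin\Lambda^P$, some denominator contains a constant outside $\Lambda$ and is not special. The term is therefore $O(\tau^{-(k-1)})$.

Thus the sum is unbounded as $\tau\downarrow0$.

Suppose that $\Psi(X^{\mathcal K})=J$ for all positive kernels on $\Omega$. This rational identity then holds at all complex points with every $\Sigma_\kappa=1$ and nonzero denominators, including the points $\theta^\tau$ for small $\tau$. But $J$ is a polynomial, so it stays bounded near $\theta^0$. This contradiction shows that $\Psi(X^{\mathcal K})-J$ is a nonzero rational function for every sufficiently large $m$. ∎

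### A.5 Proofs of Theorem 1 and Corollary 1

**(b) implies (a).** This follows from Lemma 1 and $\Psi(H)=J$.

**(c) implies (b).** By Lemma 2, $X$ is reached from $X^\emptyset$ in at most as many steps as there are blocks. At stage $t$, the sets $F(B)$ are disjoint, and each contains a vertex of $Z_t$. So there are at most $\sum_t|Z_t|$ blocks.

It remains to reach $X^\emptyset$ in two steps. Put $X'_t=X^\emptyset_t\cup(\mathcal R\cap H_t)$. The Q-functions of $H$ depend only on vertices in $\mathcal R$, so the passage from $H$ to $X'$ is a $Q$-step.

By (5), every action in $Z'_t$ lies in $\bar Z_t$, and so do its parents. The parents of any other vertex of $\mathcal R$ lie in $\mathcal R$. Hence $Z'_t$ is closed under taking parents, and the program of $X'$ has no refreshes.

By (6), $w'_t$ is a product of ratios $\pi_s/p_{A_s}$ over some actions in $Z'_t$. It is therefore a function of $\bar Z_t$, and the passage from $X'$ to $X^\emptyset$ is a $w$-step. This proves (b) and the depth bound.

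**(a) implies (c).** Suppose that the test rejects, and let $\mathcal K$ be its final set of blocks. Lemmas 1 and 2 give $\Psi(X)=\Psi(X^{\mathcal K})$. If $\mathcal K\neq\emptyset$, Lemma 3 shows that $X$ is invalid.

Otherwise, some $A_s\in\mathcal R$ violates (5). The program discards $A_s$ and later redraws it from $p_{A_s}$. By (6), the final memory has a product law in which the factor of $A_s$ is $p_{A_s}$.

Choose a directed path from $A_s$ to $Y$ in $G^\pi$. Let each later vertex on it copy its predecessor under both policies. Let $p_{A_s}$ choose 0 and $\pi_s$ choose 1. Then $\Psi(X^\emptyset)=0$ and $J=1$. Both are polynomials in the kernels, so they also differ at nearby positive instances.

**The remaining claims.** In both rejecting cases, $\Psi(X)-J$ is a nonzero rational function for large alphabets. It is therefore nonzero almost everywhere.

Now take $j$ independent copies of an instance in which the abstract and true laws of $Y$ differ. The new abstract and true laws are the $j$-fold products of the old ones. Their total variation distance tends to one. ∎

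**Proof of Corollary 1.** The abstract and true discounted values are power series $\sum_T\gamma^{T-1}\Psi_T$ and $\sum_T\gamma^{T-1}J_T$, whose coefficients refer to the reward at time $T$. They agree for all $\gamma\in(0,1)$ exactly when $\Psi_T=J_T$ for all $T$.

Suppose that $X$ is deep in every $G_{j,T}$. Start a time-invariant instance at time $1-j$, from a fixed previous state and action. This is an instance of $G_{j,T}$, so its abstract and true values agree. The kernels are positive, so the law from time 1 onward converges to the stationary law as $j\to\infty$. Hence $\Psi_T=J_T$.

Conversely, suppose that $X$ is not deep in some $G_{j,T}$. By Theorem 1, some instance has $\Psi(X)\ne J$. Run an independent copy of it shifted by each integer. Let each variable at time $t$ be the tuple of its counterparts in the $j+T$ copies running at that time, ordered by age. This is a stationary instance with positive time-invariant kernels.

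Let the target act by $\pi_s$ on the copy that is at stage $s\ge1$, and uniformly on the other copies. Let the reward be that of the copy at stage $T$. All conditional laws factorize over the copies. So $\Psi_T$ and $J_T$ are those of the unshifted copy, and they differ. ∎

### A.6 Proof of Theorem 3

**A family of graphs.** Fix $T\ge3$. Let $\Gamma$ be a directed graph whose vertices we call *registers*. Each register $h$ has a label $\ell(h)\in\{2,\dots,T\}$. The label 2 occurs, and no arc joins two registers with equal labels.

We build $G$ and $X$ as follows, with $I_t=\emptyset$.

- The registers are parentless and form $S_1$.
- Each register $h$ has a *sensor* in $S_{\ell(h)}$. Its parents are $h$ and the out-neighbors of $h$ in $\Gamma$.
- The parents of $A_1$ are the registers with label 2. The other actions have no parents.
- The parents of $Y$ are $A_T$ and the registers with label $T$.
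- $X_1$ consists of the registers with label other than 2.
- For $t\ge2$, $X_t$ consists of the sensors in $S_t$ and the registers with label other than $t$.

Call a nonempty set $U$ of registers *self-supporting* if every $h\in U$ satisfies both of the following:

- $\ell(h)=2$, or $h$ has an in-neighbor in $U$ with a smaller label;
- $\ell(h)=T$, or $h$ has an in-neighbor in $U$ with a larger label.

**Lemma A.3.** The selection $X$ is invalid if and only if a self-supporting set exists.

**Proof.** Condition (5) holds, since $A_T$ is the only action in $\mathcal R$. The blocks are $B_0=\mathrm{pa}(A_1)$ at stage 1, and $\{h\}$ at stage $\ell(h)$ for each register $h$. For any current set $\mathcal K$, the sweeps give the following.

- The block $\{h\}$ is live exactly when $\ell(h)=T$, or an in-neighbor of $h$ with a larger label has a live block.
- The block $\{h\}$ is not idle exactly when $\ell(h)=2$ and $B_0\in\mathcal K$, or an in-neighbor of $h$ with a smaller label has a block that is not idle.
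- The block $B_0$ is never idle. It is live if some stage-2 block is live, and it is dead if no other block remains.

If $U$ is self-supporting, induction over the sweeps shows that $B_0$ and the blocks of $U$ are never deleted. Conversely, if some block survives the test, the registers whose blocks survive form a self-supporting set. Now apply Theorem 1. ∎

**Proof of Theorem 3.** The program has polynomial length, and there are polynomially many sweeps. So the test runs in polynomial time.

For hardness, we reduce from the value problem for monotone circuits of fan-in two, which is P-complete (Goldschlager, 1977). Take $T=4$. For each gate or input $j$, create registers $j_2,j_3,j_4$, labeled by their subscripts, with arcs $j_2\to j_3$ and $j_4\to j_3$. Add further arcs as follows.

- If $j$ is the AND of $i$ and $i'$, add $i_3\to j_2$ and $i'_3\to j_4$.
- If $j$ is the OR of $i$ and $i'$, add arcs from both $i_3$ and $i'_3$ to both $j_2$ and $j_4$.
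- If $j$ is a true input, add arcs from $\mathrm{out}_3$ to $j_2$ and $j_4$, where $\mathrm{out}$ is the output gate.

If the circuit outputs 1, the registers of all true gates and inputs form a self-supporting set.

Conversely, let $U$ be self-supporting. It contains a register with label 3. By induction in topological order, $j_3\in U$ implies that $j$ is true. The first $j$ with $j_3\in U$ must be a true input, which forces $\mathrm{out}_3\in U$. So the circuit outputs 1.

By Lemma A.3, $X$ is valid exactly when the circuit outputs 0. The reduction uses logarithmic space, and P is closed under complement. ∎

### A.7 Proof of Theorem 2

**Proof of (ii).** The ground Q-function at stage $t$ depends only on vertices that start a directed path to $Y$ in $G^\pi$ whose other vertices come after $A_t$. Since $X$ is not obtained by a $Q$-step, there is a stage $t$ at which some such path starts at a vertex $v\in H_t\setminus X_t$.

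Fix this path, and increase $t$ to the last stage at which $X_t$ contains none of its vertices. The action $A_t$ is not on the path, because $I_t\subseteq X_t$.

Let $v$ be a fair sign, copied along the path. Give every action other than $A_t$ the same kernel under both policies. Let $A_t$ be an independent bit with $\mathbb P(A_t=1)=\epsilon$, and let the target choose 1.

For $H$, every term of (3) from stage $t$ onward vanishes, and $\sigma^2(H)\le1$. For $X$, we have $Q_t=0$ and $V_{t+1}=Y$, and $\varphi=A_tY/\epsilon$. Thus $\sigma^2(X)=1/\epsilon$. Let $\epsilon\to0$. ∎

**The graph for (i).** Start from Example II. It is the case of Section A.6 in which $T=3$ and $\Gamma$ is the path
$$u_0\to e_1\to u_1\to\dots\to e_k\to u_k,$$
with $\ell(e_i)=2$ and $\ell(u_i)=3$. When $T=3$, every member of a self-supporting set has an in-neighbor in that set. A path contains no such set, so $X$ is valid.

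Add two parentless vertices $g_2\in S_2$ and $g_3\in S_3$ as parents of $Y$. Add $g_2$ to $X_2$, and add both to $X_3$. This changes neither the blocks nor the deletions made by the sweeps, so $X$ remains valid.

For $1\le i\le k$, say that *cell $i$ is intact* in a selection if the following hold.

| Stage | Selected | Not selected |
|---|---|---|
| 1 | $u_{i-1},u_i$ | $e_i$ |
| 2 | $u_{i-1},u_i,c_i$ | $e_i,A_1$ |
| 3 | $e_i,d_{i-1}$ | $u_i,c_i$ |

**Lemma A.4.** A deep selection in which all $k$ cells are intact has depth at least $k$.

**Proof.** Consider a step from $X'$ to $X''$, where cells $i-1$ and $i$ are intact in $X''$. We show that cell $i$ is intact in $X'$. The lemma then follows, because $H$ has no intact cell.

Let $a=u_{i-1}$, $e=e_i$ and $u=u_i$ be independent fair bits. Put $d_{i-1}=ae$ and $c_i=eu$. Let $\mathbb P(A_1=1\mid e)=(1+2e)/4$, and let the target choose $A_1=1$.

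The selection $X''$ sees $(a,u)$ at stage 1 and $(a,u,eu)$ at stage 2. At stage 3 it sees $(e,ae)$ and possibly $A_1$. Write
$$\bar e=\mathbb E[e\mid u,eu]=\tfrac12+u\big(e-\tfrac12\big).$$
With $Y=a-\frac12$, we have
$$w''_1=2A_1,\qquad w''_2=\tfrac12+\bar e,\qquad Q''_3=eY,\qquad Q''_2=\bar eY .$$

By Lemma 1, a $w$-step leaves all ratios unchanged, and a $Q$-step leaves all Q-functions unchanged. There are three ways in which cell $i$ could fail to be intact in $X'$, and each contradicts both kinds of step.

- Suppose that $e\in X'_1$. Then $w'_1=4A_1/(1+2e)\neq w''_1$. A $Q$-step would give $Q'_1=\bar eY$, which is not a function of $Z''_1$.
- Suppose that $e$ or $A_1$ is in $X'_2$. A $w$-step would give $w'_2=\mathbb E[2A_1\mid X'_2]$, and a $Q$-step would give $Q'_2=\mathbb E[e\mid X'_2]\,Y$. On $\{u=0\}$, these differ from $w''_2=1$ and $Q''_2=Y/2$.
- Suppose that $u$ or $c_i$ is in $X'_3$. On $\{e=1\}$, a $w$-step would give $w'_3=1+u/2$. Taking $Y=u$ instead gives $Q'_3=u$ on the same event. But $u$ is independent of $Z''_3$. ∎

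**Lemma A.5.** Let $X'$ be a selection. Suppose that, for some constant $M$, we have $\sigma^2(X')\le M\sigma^2(X)$ in every instance. Then all cells are intact in $X'$.

**Proof.** Take an instance with constant actions. Replace $A_t$ by an independent bit that $Y$ ignores, with $\mathbb P(A_t=1)=\epsilon$, and let the target choose 1.

For any selection, let $t'>t$ be the first stage at which $A_t$ is not selected, with $t'=4$ if there is none. Then $w_s=A_t/\epsilon$ for $t\le s<t'$, and $w_s=1$ otherwise. Also $Q_s=V_s$. By (3),
$$\sigma^2=\mathrm{Var}(Y)+(\epsilon^{-1}-1)\,\mathbb E\big[(V_{t'}-V_t)^2\big].$$
For $X$ we have $t'=t+1$. Letting $\epsilon\to0$ shows that $V_t=V_{t+1}$ implies $V'_t=V'_{t'}$. Each $V'_s$ is an orthogonal projection of $V'_{s+1}$, so comparing norms gives
$$V_t=V_{t+1}\ \Longrightarrow\ V'_t=V'_{t+1}\qquad\text{in every instance with constant actions.}\tag{8}$$

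We now use seven instances. Parentless variables that are mentioned are independent fair signs unless stated otherwise.

1. Let $Y=g_s$, where $s\in\{2,3\}$. Then $V_t=Y$ for $t\ge s$. By (8), $g_s\in X'_t$ for $s\le t\le3$.
2. Let $Y=d_j=u_j$. Then every $V_t$ equals $Y$. By (8), $u_j\in X'_1\cap X'_2$.
3. Let $Y=g_3u_j$, with $c_j=u_j$ if $j\ge1$. Then $V_2=V_3=0$, so $V'_2=V'_3$. If $u_j$ or $c_j$ were in $X'_3$, we would have $V'_3=Y$ and $V'_2=0$. So neither is in $X'_3$.
4. Let $Y=u_{i-1}$ and $d_{i-1}=u_{i-1}e_i$. Then $V_3=Y$, so $X'_3$ determines $u_{i-1}$. By item 3, $e_i,d_{i-1}\in X'_3$.
5. Let $Y=g_2$, so that $\sigma^2(X')=\mathbb E[(w'_1)^2]$, and likewise for $X$. Let $\mathbb P(A_1=1\mid e_i)$ be $\epsilon$ or $1/2$ according to the sign of $e_i$, and let the target choose 1. Then $\sigma^2(X)\le4$, whereas $e_i\in X'_1$ would give $\sigma^2(X')\ge1/(2\epsilon)$. So $e_i\notin X'_1$.
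6. Let $Y=g_3$, so that $\sigma^2(X')=\mathbb E[(w'_2)^2]$, and likewise for $X$. Let $A_1=e_i$ be a bit with mean $\epsilon$, and let the target choose 1. By item 5, $w'_1=A_1/\epsilon$. Then $\sigma^2(X)=1$, whereas selecting $e_i$ or $A_1$ at stage 2 would give $\sigma^2(X')=1/\epsilon$. So neither is in $X'_2$.
7. Let $Y=u_{i-1}$, let $e_i$ be a fair bit, and put $c_i=e_i$ and $d_{i-1}=u_{i-1}e_i$. Then $V_2=V_3=V'_3=d_{i-1}$. By (8), $X'_2$ determines $e_i=|d_{i-1}|$. By item 6, $c_i\in X'_2$.

Together, these give every entry of the table. ∎

**Proof of (i).** Let $\mathcal X$ be the finite set of selections of depth less than $k$. By Lemmas A.4 and A.5, each $X'\in\mathcal X$ has an instance with
$$\sigma^2(X')>M|\mathcal X|\,\sigma^2(X).$$
Shift and rescale its reward so that $J=0$, $\sigma^2(X')=M|\mathcal X|$ and $\sigma^2(X)<1$.

It remains to combine these instances into one. Splitting a symbol at random into several symbols, in the same proportions under both policies, does not change any $Q_t$ or $w_t$. We may therefore assume that the instances share their alphabets outside $Y$.

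Add a vertex $\omega\in S_1$ that is a parent of every other vertex and belongs to every $I_t$. The graph now has $4k+9$ vertices. Every selection contains $\omega$ at all stages, and its $Q_t$ and $w_t$ are computed separately for each value of $\omega$. Hence steps, depth and validity are the same as before.

Let $\omega$ be uniform on $\mathcal X$, and let it choose which instance is run. Let $Y$ take values in the disjoint union of the outcome alphabets. Since $J=0$ for each value of $\omega$, the variance of any valid selection is the average of its variances in the separate instances. Thus
$$\sigma^2(X)<1\qquad\text{and}\qquad\sigma^2(X')\ge M\quad\text{for all }X'\in\mathcal X .$$
A sufficiently small perturbation makes the kernel of $Y$ strictly positive and preserves the strict inequalities $\sigma^2(X')>M\sigma^2(X)$. ∎
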